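\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Short proofs for the eigenvalues of the\\ spatial sign covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\"urre, Tyler and Vogel showed that, under ellipticity, the eigenvalues of the spatial sign covariance matrix determine those of the shape matrix, have smaller ratios than these, and can be written as one-dimensional integrals. We prove each of the three results in a few lines, in every dimension and for shape matrices of any rank. The argument for the first result also shows that the inverse eigenvalue map is Lipschitz, with a constant that does not depend on the dimension.
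\end{abstract}

\section{Introduction}

Write $s(x)=x/|x|$ for the spatial sign of $x\in\R^p\setminus\{0\}$, where $|\cdot|$ is the Euclidean norm, and put $s(0)=0$. The spatial sign covariance matrix (SSCM) of a random vector $X\sim F$ with center $\mu$ is
\[
  S(F)=E\left\{s(X-\mu)\,s(X-\mu)^\top\right\}.
\]
We work in the elliptical model of \citet{DTV}, that is,
\begin{equation}\label{eq:model}
  X=ARU+\mu ,
\end{equation}
where $A\neq0$ is a $p\times p$ matrix, $U$ is uniform on the unit sphere, and $R$ is an almost surely positive random variable independent of $U$. Neither moments nor a density are assumed, and $A$ may be singular. Let $V=AA^\top$ be the \emph{shape matrix}, and let $\lambda=(\lambda_1,\ldots,\lambda_p)$ be the ordered eigenvalues of $V/\trace(V)$. Thus $\lambda$ belongs to
\[
  \Phi_p=\left\{x\in\R^p \,\middle|\, x_1\ge\ldots\ge x_p\ge0,\ x_1+\ldots+x_p=1\right\}.
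\]

Throughout, $Y_1,\ldots,Y_p$ are independent standard normal variables, $Y=(Y_1,\ldots,Y_p)^\top$, and
\[
  Q=\lambda_1Y_1^2+\ldots+\lambda_pY_p^2 ,
\]
which is almost surely positive. Take a singular value decomposition $A=\trace(V)^{1/2}\,O\Lambda^{1/2}P^\top$ with $\Lambda=\diag(\lambda)$. Since $P^\top U$ is distributed as $Y/|Y|$ and $s$ ignores positive factors, $s(X-\mu)$ is distributed as $Q^{-1/2}O\Lambda^{1/2}Y$. By sign symmetry, $E(Y_iY_j/Q)=0$ whenever $i\neq j$ and $\lambda_i\lambda_j>0$. Hence $S(F)=O\diag(\delta_1,\ldots,\delta_p)O^\top$ with
\begin{equation}\label{eq:delta}
  \delta_i=E\left(\lambda_iY_i^2/Q\right),\qquad 1\le i\le p .
\end{equation}
The $\delta_i$ sum to one, and $\delta_i=0$ exactly when $\lambda_i=0$. We write $\phi(\lambda)=\delta=(\delta_1,\ldots,\delta_p)$. The asymptotic covariance matrix of the sample SSCM involves in addition the numbers
\begin{equation}\label{eq:eta}
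  \eta_{ij}=E\left(\lambda_i\lambda_jY_i^2Y_j^2/Q^2\right),\qquad 1\le i,j\le p .
\end{equation}
Both (\ref{eq:delta}) and (\ref{eq:eta}) depend on $Y$ only through $Y/|Y|$, so they agree with the definitions of \citet{DTV}, who allow any spherical $Y$ without an atom at the origin.

The purpose of this note is to simplify the proofs of the three propositions of that paper. Section~\ref{sec:results} states them and compares the arguments with earlier ones, and Section~\ref{sec:applications} draws a further consequence. All proofs are in the Appendix, and none relies on a result from the papers cited.

\section{The eigenvalues of the SSCM and of the shape matrix}\label{sec:results}

\begin{proposition}\label{prop:injective}
The map $\phi$ is one-to-one on $\Phi_p$. More precisely, let $\lambda\neq\tilde\lambda$ be in $\Phi_p$, let $\delta=\phi(\lambda)$ and $\tilde\delta=\phi(\tilde\lambda)$, and put $I=\{i\mid\lambda_i>\tilde\lambda_i\}$. Then $\sum_{i\in I}\delta_i>\sum_{i\in I}\tilde\delta_i$.
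\end{proposition}

Injectivity is stated by \citet{MT} and proved by \citet{DTV}. That proof first matches the zero entries of the two vectors, then rescales by the ratios $\lambda_k/\tilde\lambda_k$, and finally compares the integrands at an index where the ratio is largest. We also compare integrands, but we add up all coordinates in $I$. This leaves only the fact that $b/(b+c)$ grows when $b$ grows and $c$ shrinks. No ratios of eigenvalues are formed, so zero eigenvalues need no separate treatment. Summing over the coordinates that have increased is a familiar step in the inversion of demand systems \citep[cf.][]{BGH}, but we are not aware of its use for the SSCM.

\begin{proposition}\label{prop:closer}
For $i<j$ with $\lambda_j>0$, we have $1\le\delta_i/\delta_j\le\lambda_i/\lambda_j$. Both inequalities are strict if $\lambda_i>\lambda_j$.
\end{proposition}

In particular, $\phi$ maps $\Phi_p$ into itself. The upper bound has the longest proof in \citet{DTV}, which conditions on $p-2$ coordinates, rotates a pair of $\chi^2$ variables and symmetrizes a conditional density. All of this can be dropped, because both bounds can be read off from the first formula of the next proposition.

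\begin{proposition}\label{prop:integral}
Let $D(x)=\prod_{k=1}^p(1+\lambda_kx)^{-1/2}$. For all $\lambda\in\Phi_p$ and $1\le i,j\le p$,
\[
  \delta_i=\frac12\int_0^\infty\frac{\lambda_i}{1+\lambda_ix}\,D(x)\,dx,
  \qquad
  \eta_{ij}=\frac{\kappa_{ij}}4\int_0^\infty\frac{\lambda_i\lambda_j\,x}{(1+\lambda_ix)(1+\lambda_jx)}\,D(x)\,dx,
\]
where $\kappa_{ii}=3$ and $\kappa_{ij}=1$ for $i\neq j$.
\end{proposition}

\citet{DTV} take $Y$ uniform on the unit ball, transform to a simplex, and invoke a multiple integral from \citet[formula 4.646]{GR}, which they quote for strictly positive coefficients. We keep $Y$ normal and write $1/Q$ and $1/Q^2$ as integrals of exponentials. No tabulated integral is then needed, and singular shapes are covered directly. This device is classical for ratios of quadratic forms \citep{Sawa,Cressie,Magnus,BK}, and no novelty is claimed for it. For $p=3$, the same formulas also occur in the theory of fiber orientation \citep{MJS,OH}.

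\section{Applications}\label{sec:applications}

To estimate the shape from the SSCM, one has to invert $\phi$ numerically at estimated eigenvalues, for instance by the fixed point iteration of \citet{DFV}. It is then useful to know how much the inversion can magnify errors. The proof of Proposition~\ref{prop:injective} answers this after one application of H\"older's inequality. The following bound appears to be new. It is not needed for Propositions~\ref{prop:injective}--\ref{prop:integral}, and we have not tried to optimize the constant. Let $\|x\|_1=\sum_k|x_k|$.

\begin{proposition}\label{prop:stable}
For every $p$ and all $\lambda,\tilde\lambda\in\Phi_p$, we have $\|\lambda-\tilde\lambda\|_1\le9\,\|\phi(\lambda)-\phi(\tilde\lambda)\|_1$.
\end{proposition}

Suppose that $\hat\delta$ estimates $\delta=\phi(\lambda)$, and that an algorithm returns $\hat\lambda\in\Phi_p$ with $\|\phi(\hat\lambda)-\hat\delta\|_1\le\varepsilon$, a condition that can be checked with Proposition~\ref{prop:integral}. Then
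\[
  \|\hat\lambda-\lambda\|_1\le9\left(\varepsilon+\|\hat\delta-\delta\|_1\right),
\]
however large the dimension and however small the eigenvalues.

The independence of $R$ and $U$ in (\ref{eq:model}) is never used, so all results hold for generalized elliptical distributions, with signs taken about $\mu$. The proof of Proposition~\ref{prop:injective} needs even less. It remains valid if $Y_1^2,\ldots,Y_p^2$ in (\ref{eq:delta}) are replaced by any almost surely positive random variables with a fixed joint distribution.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:injective}]
Split $Q=B+C$, where $B=\sum_{i\in I}\lambda_iY_i^2$ and $C=\sum_{k\notin I}\lambda_kY_k^2$, and form $\tilde Q=\tilde B+\tilde C$ from $\tilde\lambda$ with the same $I$ and $Y$. As $\lambda$ and $\tilde\lambda$ are distinct and have equal sums, each exceeds the other in some coordinate. Thus $B>\tilde B\ge0$ and $\tilde C>C\ge0$ almost surely, and
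\begin{equation}\label{eq:pool}
  \sum_{i\in I}(\delta_i-\tilde\delta_i)
  =E\left(\frac{B}{B+C}-\frac{\tilde B}{\tilde B+\tilde C}\right)
  =E\left(\frac{B\tilde C-\tilde BC}{Q\tilde Q}\right)>0 .
\end{equation}
Hence $\delta\neq\tilde\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:integral}]
Let $x\ge0$. Multiplying the density of $Y$ by $e^{-xQ/2}$ gives $D(x)$ times the density of independent centered normal variables with variances $(1+\lambda_kx)^{-1}$, $1\le k\le p$. Since $E(Y_i^2)=1$ and $E(Y_i^2Y_j^2)=\kappa_{ij}$, it follows that
\[
  E\left(Y_i^2e^{-xQ/2}\right)=\frac{D(x)}{1+\lambda_ix},
  \qquad
  E\left(Y_i^2Y_j^2e^{-xQ/2}\right)=\frac{\kappa_{ij}\,D(x)}{(1+\lambda_ix)(1+\lambda_jx)} .
\]
Now insert
\[
  \frac1Q=\frac12\int_0^\infty e^{-xQ/2}\,dx
  \qquad\mbox{and}\qquad
  \frac1{Q^2}=\frac14\int_0^\infty x\,e^{-xQ/2}\,dx
\]
into (\ref{eq:delta}) and (\ref{eq:eta}), and take the expectation first. This is permitted because all integrands are non-negative.
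\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closer}]
By Proposition~\ref{prop:integral}, $2\delta_i$ and $2\delta_j$ are the integrals of $t/(1+tx)$ at $t=\lambda_i$ and $t=\lambda_j$ against the same positive weight $D(x)$. For each $x>0$, the function $t/(1+tx)$ is strictly increasing in $t>0$, and $1/(1+tx)$ is strictly decreasing. So $\lambda_i>\lambda_j>0$ gives $\delta_i>\delta_j>0$ and $\delta_i/\lambda_i<\delta_j/\lambda_j$, while $\lambda_i=\lambda_j$ gives $\delta_i=\delta_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Assume $\lambda\neq\tilde\lambda$, and keep the notation of (\ref{eq:pool}). Put $d=\sum_{i\in I}(\lambda_i-\tilde\lambda_i)=\frac12\|\lambda-\tilde\lambda\|_1$. The numerator in (\ref{eq:pool}) is
\[
  N=B\tilde C-\tilde BC=\sum_{i\in I}\sum_{k\notin I}(\lambda_i\tilde\lambda_k-\tilde\lambda_i\lambda_k)\,Y_i^2Y_k^2 .
\]
Its coefficients are non-negative. With $a=\sum_{i\in I}\lambda_i$ and $\tilde a=\sum_{i\in I}\tilde\lambda_i$, they sum to $a(1-\tilde a)-\tilde a(1-a)=d$. For $i\neq k$, we have $E(Y_i^2Y_k^2)=1$ and $E(Y_i^2Y_k^2Q)=1+2\lambda_i+2\lambda_k\le3$, and the same bound holds for $\tilde Q$. Thus $E(N)=d$, while $E(NQ)$ and $E(N\tilde Q)$ are at most $3d$. H\"older's inequality with three exponents equal to $3$, together with (\ref{eq:pool}), yields
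\[
  d^3\le E(NQ)\,E(N\tilde Q)\,E\left(\frac{N}{Q\tilde Q}\right)\le9d^2\sum_{i\in I}(\delta_i-\tilde\delta_i).
\]
The last sum is at most $\frac12\|\delta-\tilde\delta\|_1$, because $\delta$ and $\tilde\delta$ both sum to one. Dividing by $d^2/2$ gives the assertion.
\end{proof}

\end{document}
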